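\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{\Large Optimal Linear Convergence for Convex--Concave Saddle Point Problems with Quadratic Growth in Arbitrary Bregman Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Melcher, Jalilzadeh and Yazdandoost Hamedani proved linear convergence for smooth convex--concave problems with two-sided quadratic growth in a Bregman distance, provided that the distance generator has a Lipschitz gradient. We remove this requirement and accelerate the rate. Under quadratic functional growth, our method halves the distance to the solution set with
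$O\big((\kappa_x+\kappa_y+\kappa_{xy}^2+\kappa_{xy}\sqrt{\kappa_x\kappa_y})^{1/2}\big)$
gradient evaluations, where $\kappa_x,\kappa_y,\kappa_{xy}$ are the block condition numbers. The hidden constant is absolute. The norms, generators, convex constraints and coupling are arbitrary, and the solution need not be unique. The bound is optimal: it matches a recent lower bound for unconstrained, Euclidean, strongly convex--strongly concave problems. We also obtain improved rates under quadratic gradient growth, and an $O(\epsilon^{-1/2})$ bound under one-sided growth.
\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be nonempty closed convex subsets of two finite-dimensional normed spaces. We consider
\begin{equation}\label{eq:sp}
\min_{x\in X}\max_{y\in Y} f(x,y),
\end{equation}
where $f$ is convex--concave with block smoothness constants $L_{xx},L_{xy},L_{yy}$. The coupling need not be bilinear.

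Melcher, Jalilzadeh and Yazdandoost Hamedani \cite{MJY} introduced two substitutes for strong convexity--concavity in \eqref{eq:sp}: two-sided quadratic functional growth (QFG) and two-sided quadratic gradient growth (QGG). Both are measured in Bregman distances, with moduli $\mu_x,\mu_y$. Their main result \cite[Theorem 4.4 and Corollary 4.5]{MJY} is that a generalized accelerated primal--dual method (GAPD) converges linearly under either condition, if the distance generators have $L_\psi$-Lipschitz gradients. This excludes the entropy and $\|\cdot\|_p^2$ for $1<p<2$. Their complexity bounds are also at least linear in the condition number.

We show that neither restriction is inherent in the problem. Put
\begin{equation}\label{eq:kappa}
\kappa_x=\max\Big\{1,\frac{L_{xx}}{\mu_x}\Big\},\qquad
\kappa_y=\max\Big\{1,\frac{L_{yy}}{\mu_y}\Big\},\qquad
\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},
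\end{equation}
\begin{equation}\label{eq:K}
K=K(\mu_x,\mu_y)=\sqrt{\kappa_x+\kappa_y+\kappa_{xy}^2+\kappa_{xy}\sqrt{\kappa_x\kappa_y}}.
\end{equation}
We prove that the worst-case gradient complexity under two-sided QFG is $\Theta(K\log(1/\epsilon))$, with no dependence on the generators.

\subsection{Related Work}
\noindent{\bf Minimization Problems.}
Restarting an accelerated method is the standard way to exploit quadratic growth; see \cite{NNG}. Our inner solver is accelerated dual averaging \cite{Nes,Tseng}, with its guarantee written in the three-point form used in gradient sliding \cite{Lan}. Our outer loop modifies the contracting proximal method of Doikov and Nesterov \cite{DN}.

\medskip\noindent{\bf Saddle Point Problems.}
For Euclidean strongly convex--strongly concave (SC-SC) problems with one smoothness constant $L$, Lin, Jin and Jordan \cite{LJJ} reached complexity $L/\sqrt{\mu_x\mu_y}$ up to logarithms. Kovalev and Gasnikov \cite{KG} removed the extra logarithms. The bound of Wang and Li \cite{WL}, after rescaling, is $K$ up to logarithms. Recently, Podlipnova et al.\ \cite{Pod} proved that $\Theta(K\log(1/\epsilon))$ is the exact order in the unconstrained Euclidean SC-SC case. The idea of regularizing the two players at different scales comes from these works. Their analyses are Euclidean, whereas a general Bregman distance has neither symmetry nor an approximate triangle inequality. Restarted primal--dual methods for conic programs with a growth property are studied in \cite{AW}.

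\medskip\noindent{\bf Variational Inequalities.}
Mirror-prox \cite{Nem} and optimistic methods \cite{JM} work in general Bregman geometry, but their cost is linear in $L_{xx}$ and $L_{yy}$. Restarting mirror-prox under QFG gives $O((\kappa_x+\kappa_y+\kappa_{xy})\log(1/\epsilon))$, which is the best bound we know in the generality considered here. Accelerated mirror-prox \cite{CLO} improves the dependence only on an explicitly separated part of the objective. Our middle step is an inexact version of the extraproximal method of Fl{\aa}m and Antipin \cite{FA}. Luo, Rodomanov and Stich \cite{LRS} also decouple the players, with a number of rounds governed only by $L_{xy}$.

\paragraph{Contribution}
The table gives the order of the bounds on the cost of halving the distance to the solution set. Here $L=\max\{L_{xx},L_{xy},L_{yy}\}$, and $L_\psi=\infty$ is allowed in the last three rows.

\begin{center}\small
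\begin{tabular}{llll}
\hline
Result & Geometry & Condition & Gradient evaluations\\ \hline
GAPD \cite{MJY} & $L_\psi<\infty$ & QFG & $(\mu_{\max}+L^2+L_{xx}+L_\psi^2)/\mu_{\min}$\\
GAPD \cite{MJY} & $L_\psi<\infty$ & QGG & $L_\psi^2L^2/\mu_{\min}^2$ plus further terms\\
Restarted mirror-prox & any & QFG & $\kappa_x+\kappa_y+\kappa_{xy}$\\
Podlipnova et al.\ \cite{Pod} & Euclidean & SC-SC & $K$\\ \hline
Theorem \ref{thm:main}(a) & any & QFG & $K$\\
Theorem \ref{thm:main}(b) & any & QGG & $K\min\{L_\psi,\kappa_x+\kappa_y\}$\\
Theorem \ref{thm:main}(c) & any & uniform QGG & $K\log(2K)$\\ \hline
\end{tabular}
\end{center}

Uniform QGG coincides with QGG when the solution is unique, and also on the structured class of \cite[Section 5]{MJY}. One always has $K=O(\kappa_x+\kappa_y+\kappa_{xy})$. The quantity $K$ is of the order of the square root of this sum when the coupling is weak ($\kappa_{xy}\le1$), or when one player is well conditioned ($\mu_y=L$).

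The new ingredient is a \emph{partial} contraction of the primal variable, paired with a partial return of the dual proximal center to its starting point. The error at step $k$ is then bounded by a convex combination of two errors at step $k-1$, evaluated at different dual points. This permits warm starts without a triangle inequality and without logarithmic losses.

\section{Assumptions and Definitions}
\paragraph{Notation}
We write $\|\cdot\|$ for either norm and $\|\cdot\|_*$ for its dual. Let $Z=X\times Y$, $z=(x,y)$, $F(z)=(\nabla_xf(z),-\nabla_yf(z))$ and $S_k=k(k+1)/2$.

\begin{assumption}[Objective]\label{as:f}
The function $f$ is continuously differentiable near $Z$ and convex--concave on $Z$. For all $z,z'\in Z$,
\begin{align*}
\|\nabla_xf(z)-\nabla_xf(z')\|_*&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(z)-\nabla_yf(z')\|_*&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}
\end{assumption}
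Integrating $\nabla_xf(\cdot,y)-\nabla_xf(\cdot,y')$ from $x'$ to $x$ gives
\begin{equation}\label{eq:mixed}
|f(x,y)-f(x,y')-f(x',y)+f(x',y')|\le L_{xy}\|x-x'\|\,\|y-y'\|.
\end{equation}
In \cite{MJY} the Lipschitz bounds hold on the whole space, with two cross constants. There each cross bound is equivalent to \eqref{eq:mixed} with its own constant, so the smaller constant can serve as our $L_{xy}$.

\begin{assumption}[Generators]\label{as:psi}
For $U\in\{X,Y\}$, the generator $\psi_U:U\to\mathbb R$ is continuous and $1$-strongly convex. It is differentiable, relative to $U$, at each point of a convex set $U^\circ\subseteq U$. For every linear function $\ell$, the minimizer of $\psi_U+\ell$ over $U$ lies in $U^\circ$.
\end{assumption}
The generators of \cite{MJY} satisfy this with $U^\circ=U$. The negative entropy on a simplex satisfies it with $U^\circ$ the relative interior. Both assumptions are in force throughout, and $Z^\circ=X^\circ\times Y^\circ$. For $u\in U$ and $c\in U^\circ$, the Bregman distance is
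\[
\D(u,c)=\psi_U(u)-\psi_U(c)-\ip{\nabla\psi_U(c),u-c}\ \ge\ \tfrac12\|u-c\|^2 .
\]

\begin{definition}[Regularizer]
A regularizer of weight $\nu\ge0$ on $U$ is the sum of $\nu\psi_U$ and an affine function.
\end{definition}
For example, $\nu\D(\cdot,c)$ has weight $\nu$, and weights add under sums. If $m$ has weight $\nu>0$ and minimizer $u^+$ over $U$, then $\ip{\nabla m(u^+),u-u^+}\ge0$, which reads
\begin{equation}\label{eq:three}
m(u)\ge m(u^+)+\nu\D(u,u^+)\qquad(u\in U).
\end{equation}

Whenever growth is discussed, the set $Z^*=X^*\times Y^*$ of saddle points is assumed nonempty, and $f^*$ is the saddle value. For $z\in Z^\circ$ let
\[
d_X(x)=\min_{u\in X^*}\D(u,x),\quad d_Y(y)=\min_{u\in Y^*}\D(u,y),\quad
\Phi(z)=\mu_xd_X(x)+\mu_yd_Y(y),
\]
and let $\bar z=(\bar x,\bar y)$ be the pair of minimizers.

\begin{definition}[Two-Sided QFG]
QFG holds up to level $R\in(0,\infty]$ if
\[
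f(x,y^*)-f(x^*,y)\ge\min\{\Phi(z),R\}\qquad(z\in Z^\circ,\ z^*\in Z^*).
\]
The condition of \cite{MJY}, which we call simply QFG, is the case $R=\infty$.
\end{definition}

\begin{definition}[Two-Sided QGG]
Suppose $Z^\circ=Z$, as in \cite{MJY}. QGG holds if
\begin{equation}\label{eq:qgg}
\ip{F(z)-F(z^*),z-z^*}\ge2\Phi(z)
\end{equation}
for all $z\in Z$ with $z^*=\bar z$. It holds uniformly if \eqref{eq:qgg} is true for all $z\in Z$ and all $z^*\in Z^*$.
\end{definition}

\begin{remark}
The two versions of QGG agree if $Z^*$ is a single point. They also agree for $f=h(C_1x)+\ip{Ax,y}-g(C_2y)$ with $h,g$ strongly convex. In that case the left side of \eqref{eq:qgg} depends on $z^*$ only through $(C_1x^*,C_2y^*)$, which is constant on $Z^*$ \cite[proof of Proposition 5.1]{MJY}.
\end{remark}

Let $L_\psi\in[1,\infty]$ be a common Lipschitz constant of $\nabla\psi_X$ and $\nabla\psi_Y$. In \cite[Theorem 2.1]{MJY}, passing from QGG to QFG divides $\mu_x$ by the product $L_\psi L_{xx}/\mu_x$. The next result replaces this product by a minimum. Its second step is the usual Ekeland-type argument; compare \cite{AG}.

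\begin{theorem}\label{thm:transfer}
QGG with moduli $(\mu_x,\mu_y)$ implies QFG with moduli $(\mu_x/\chi_x,\mu_y/\chi_y)$, where $\chi_x=\min\{2L_\psi,\kappa_x\}$ and $\chi_y=\min\{2L_\psi,\kappa_y\}$.
\end{theorem}
\begin{proof}
Fix $z^*\in Z^*$ and let $g=f(\cdot,y^*)-f^*$. This function is nonnegative on $X$ and vanishes on $X^*$, so $\ip{\nabla g(\bar u),u-\bar u}\ge0$ for $u\in X$. QGG at $(u,y^*)$ therefore gives
\begin{equation}\label{eq:slope}
\ip{\nabla g(u),u-\bar u}\ge2\mu_xd_X(u)\ge\mu_x\|u-\bar u\|^2 .
\end{equation}
Fix $x\in X$ and write $d=d_X(x)$.

\emph{Step 1.} Let $\phi(t)=g(\bar x+t(x-\bar x))$ on $[0,1]$. Then $\phi'\ge0$ and $\phi'(1)\ge2\mu_xd$. Moreover, $\phi'$ is Lipschitz with constant $L_{xx}\|x-\bar x\|^2\le2\kappa_x\mu_xd$. Hence
\[
g(x)\ge\int_{1-1/\kappa_x}^12\mu_xd\,\big(1-\kappa_x(1-t)\big)\,dt=\frac{\mu_xd}{\kappa_x}.
\]

\emph{Step 2.} Suppose $L_\psi<\infty$. For $\gamma>0$, let $u$ minimize $g+\gamma\|\cdot-x\|$ over $X$. Comparison with $x$ gives $\|u-x\|\le g(x)/\gamma$. Comparison with $u+t(\bar u-u)$ as $t\downarrow0$ gives $\ip{\nabla g(u),u-\bar u}\le\gamma\|u-\bar u\|$, so $\|u-\bar u\|\le\gamma/\mu_x$ by \eqref{eq:slope}. Thus
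\[
d\le\D(\bar u,x)\le\frac{L_\psi}{2}\Big(\frac{g(x)}\gamma+\frac\gamma{\mu_x}\Big)^2 .
\]
The infimum over $\gamma$ is $2L_\psi g(x)/\mu_x$.

Together the two steps give $g(x)\ge\mu_xd/\chi_x$. Add the corresponding inequality for $f^*-f(x^*,\cdot)$.
\end{proof}

\section{Proposed Method}
The method consists of three routines. Each partial gradient evaluation is followed by one minimization of a regularizer over $X$ or $Y$. This is the same proximal operation that GAPD uses.

Algorithm \ref{alg:ada} takes a convex function $h$ with $\ell$-Lipschitz gradient on $U$, a regularizer $r$, a center $c\in U^\circ$ and a number $a>0$. The values $h(t_j)$ only shift the models by constants and need not be computed.

\begin{algorithm}[H]
\caption{Accelerated dual averaging, $\mathrm{ADA}(h,r,c,a)$}\label{alg:ada}
\begin{algorithmic}[1]
\STATE $n\gets\max\{1,\lceil\sqrt{8\ell/a}\,\rceil\}$;\quad $\rho\gets r+\frac a2\D(\cdot,c)$;\quad $m_0\gets\frac a2S_n\D(\cdot,c)$;\quad $u_0,\hat u_0\gets c$
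\FOR{$j=1,\dots,n$}
\STATE $t_j\gets(S_{j-1}\hat u_{j-1}+ju_{j-1})/S_j$;\quad $l_j\gets h(t_j)+\ip{\nabla h(t_j),\cdot-t_j}$
\STATE $m_j\gets m_{j-1}+j(l_j+\rho)$;\quad $u_j\gets\argmin_Um_j$;\quad $\hat u_j\gets(S_{j-1}\hat u_{j-1}+ju_j)/S_j$
\ENDFOR
\RETURN $(\hat u_n,u_n)$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:extra} acts on $H(x,y)=h(x,y)+r(x)-s(y)$, where $h$ is smooth and convex--concave and $r,s$ are regularizers. Each player responds first to the center $(p,q)\in Z^\circ$, and then to the opponent's first response.

\begin{algorithm}[H]
\caption{Extraproximal step, $\mathrm{EP}(h,r,s,p,q,a,b)$}\label{alg:extra}
\begin{algorithmic}[1]
\STATE $(x',\,\cdot\,)\gets\mathrm{ADA}(h(\cdot,q),r,p,a/4)$;\quad $(y',\,\cdot\,)\gets\mathrm{ADA}(-h(p,\cdot),s,q,b/4)$
\STATE $(x'',p^+)\gets\mathrm{ADA}(h(\cdot,y'),r,p,a)$;\quad $(y'',q^+)\gets\mathrm{ADA}(-h(x',\cdot),s,q,b)$
\RETURN $(x',y',p^+,q^+)$
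\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:pce} is one stage of the Partially Contracted Extraproximal (PCE) method. It is stated for
\[
\cL(x,y)=f(x,y)+r(x)-s(y),
\]
where $r,s$ are regularizers of weights $\nu_x,\nu_y$. We take $r=s=0$ unless stated otherwise; only Theorem \ref{thm:main}(c) needs the general case. Given tolerances $\lambda_x,\lambda_y>0$, put
\[
A=\max\{1,L_{xx}/\lambda_x\},\qquad C=\max\{1,L_{yy}/\lambda_y\},\qquad B=L_{xy}/\sqrt{\lambda_x\lambda_y}.
\]
We assume $A\ge C$. Otherwise the stage is run on $(y,x)\mapsto-\cL(x,y)$, with the players exchanged.

\begin{algorithm}[H]
\caption{One stage of PCE from $z_0\in Z^\circ$ with tolerances $(\lambda_x,\lambda_y)$}\label{alg:pce}
\begin{algorithmic}[1]
\STATE $N\gets\max\{1,\lceil16B\rceil\}$;\quad $\eta\gets\min\{\frac12,\frac1N\sqrt{A/C}\}$;\quad $\hat z_0\gets z_0$;\quad $(v_0,w_0)\gets z_0$
\STATE $\alpha_k\gets\lambda_xS_N+\nu_xS_k$ and $\beta_k\gets\lambda_yS_N+\nu_yS_k$ for $0\le k\le N$
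\FOR{$k=1,\dots,N$}
\STATE $T_k\gets k+\eta S_{k-1}$;\quad $h_k(x,y)\gets T_k\,f\big((\eta S_{k-1}\hat x_{k-1}+kx)/T_k,\ y\big)$
\STATE $r_k\gets kr$;\quad $s_k\gets T_ks+\eta\beta_0\D(\cdot,y_0)$
\STATE $(x'_k,y'_k,v_k,w_k)\gets\mathrm{EP}\big(h_k,r_k,s_k,v_{k-1},w_{k-1},\alpha_{k-1},(1-\eta)\beta_{k-1}\big)$
\STATE $\hat z_k\gets\big(S_{k-1}\hat z_{k-1}+k(x'_k,y'_k)\big)/S_k$
\ENDFOR
\RETURN $\hat z=\hat z_N$ and $z^+=(v_N,w_N)$
\end{algorithmic}
\end{algorithm}

All iterates lie in $Z^\circ$, since this set is convex. With $\eta=0$, line 4 would only rescale $f$. With $\eta=1$, it would be the contraction of \cite{DN} in the $x$ variable. Increasing $\eta$ makes the primal subproblems cheaper and the dual subproblems more expensive, and line 1 balances the two costs.

\section{Convergence Analysis}
We begin with the inner solver. The proof is the standard estimate-sequence argument.

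\begin{lemma}\label{lem:ada}
Let $r$ have weight $\nu$, and let $(\hat u,u^+)=\mathrm{ADA}(h,r,c,a)$. For all $u\in U$,
\[
(h+r)(\hat u)-(h+r)(u)\le a\D(u,c)-(a+\nu)\D(u,u^+)-\tfrac a2\D(\hat u,c).
\]
\end{lemma}
\begin{proof}
We show by induction that $S_j(h+\rho)(\hat u_j)\le m_j(u_j)$. Both sides vanish for $j=0$. For $j\ge1$ we have $\hat u_j-t_j=j(u_j-u_{j-1})/S_j$ and $j^2\le2S_j$. Smoothness of $h$, convexity of $\rho$ and $l_j\le h$ give
\begin{align*}
S_j(h+\rho)(\hat u_j)&\le S_j(l_j+\rho)(\hat u_j)+\ell\|u_j-u_{j-1}\|^2\\
&\le S_{j-1}(h+\rho)(\hat u_{j-1})+\ell\|u_j-u_{j-1}\|^2+j(l_j+\rho)(u_j).
\end{align*}
The weight of $m_{j-1}$ is at least $aS_n/2\ge2\ell$. By the induction hypothesis and \eqref{eq:three}, the first two terms in the last line sum to at most $m_{j-1}(u_j)$. This completes the induction.

The model $m_n$ has weight $S_n(a+\nu)$ and satisfies $m_n\le S_n(h+r+a\D(\cdot,c))$. Apply \eqref{eq:three} to $m_n$ and divide by $S_n$.
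\end{proof}

The one-step estimate places a condition only on the cross constant.

\begin{lemma}\label{lem:ep}
Let $h$ satisfy Assumption \ref{as:f} with constants $\ell_{xx},\ell_{xy},\ell_{yy}$, and let $r,s$ have weights $\nu_r,\nu_s$. If $a,b>0$ and $ab\ge32\ell_{xy}^2$, then the output of Algorithm \ref{alg:extra} satisfies, for all $(x,y)\in Z$,
\[
H(x',y)-H(x,y')\le a\D(x,p)-(a+\nu_r)\D(x,p^+)+b\D(y,q)-(b+\nu_s)\D(y,q^+).
\]
The step uses at most $4+9\sqrt{\ell_{xx}/a}+9\sqrt{\ell_{yy}/b}$ partial gradients.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:ada} to the four calls, at the points $x'',y'',x,y$ respectively:
\begin{align*}
H(x',q)-H(x'',q)&\le\tfrac a4\D(x'',p)-\tfrac a8\D(x',p),\\
H(p,y'')-H(p,y')&\le\tfrac b4\D(y'',q)-\tfrac b8\D(y',q),\\
H(x'',y')-H(x,y')&\le a\D(x,p)-(a+\nu_r)\D(x,p^+)-\tfrac a2\D(x'',p),\\
H(x',y)-H(x',y'')&\le b\D(y,q)-(b+\nu_s)\D(y,q^+)-\tfrac b2\D(y'',q).
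\end{align*}
Let $\delta(x,y)=H(x,y)-H(x,q)-H(p,y)+H(p,q)$. The left sides sum to
\[
H(x',y)-H(x,y')+\delta(x'',y')-\delta(x',y'').
\]
The regularizers cancel in $\delta$, so \eqref{eq:mixed} gives $|\delta(x,y)|\le\ell_{xy}\|x-p\|\,\|y-q\|$. Since $\ell_{xy}\le\sqrt{ab/32}$,
\[
|\delta(x'',y')|\le\tfrac a8\|x''-p\|^2+\tfrac b{16}\|y'-q\|^2\le\tfrac a4\D(x'',p)+\tfrac b8\D(y',q).
\]
In the same way, $|\delta(x',y'')|\le\frac a8\D(x',p)+\frac b4\D(y'',q)$. These four terms are exactly the extra negative terms in the sum of the right sides, and the inequality follows. The count holds because $\sqrt{32}+\sqrt8<9$.
\end{proof}

The next theorem is the core of the paper. It needs no growth condition.

\begin{theorem}[One stage of PCE]\label{thm:stage}
Algorithm \ref{alg:pce} uses at most $260\,K(\lambda_x,\lambda_y)$ partial gradients of $f$. For all $(x,y)\in Z$, its output satisfies
\begin{equation}\label{eq:stage}
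\begin{split}
\cL(\hat x,y)-\cL(x,\hat y)\le{}&\lambda_x\D(x,x_0)-(\lambda_x+\nu_x)\D(x,x^+)\\
&+\lambda_y\D(y,y_0)-(\lambda_y+\nu_y)\D(y,y^+).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Both claims are unchanged when the players are exchanged, so let $A\ge C$.

\emph{Step 1: the subproblems.} The function $h_k$ satisfies Assumption \ref{as:f} with
\begin{equation}\label{eq:consts}
\ell_{xx}=k^2L_{xx}/T_k,\qquad\ell_{xy}=kL_{xy},\qquad\ell_{yy}=T_kL_{yy}.
\end{equation}
The parameters passed to Algorithm \ref{alg:extra} satisfy
\begin{equation}\label{eq:ab}
a=\alpha_{k-1}\ge\lambda_xN^2/2,\qquad b=(1-\eta)\beta_{k-1}\ge\lambda_yN^2/4 .
\end{equation}
Since $N\ge16B$, we get $ab\ge\lambda_x\lambda_yN^4/8\ge32N^2L_{xy}^2$, so Lemma \ref{lem:ep} applies. The weights of $r_k$ and $s_k$ are $k\nu_x$ and $T_k\nu_y+\eta\beta_0$. Because
\begin{equation}\label{eq:weights}
(1-\eta)S_{k-1}+T_k=S_k,
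\end{equation}
adding these weights to $a$ and $b$ gives $\alpha_k$ and $\beta_k$. With $H_k=h_k+r_k-s_k$, we obtain
\begin{equation}\label{eq:onestep}
\begin{split}
H_k(x'_k,y)-H_k(x,y'_k)\le{}&\alpha_{k-1}\D(x,v_{k-1})-\alpha_k\D(x,v_k)\\
&+(1-\eta)\beta_{k-1}\D(y,w_{k-1})-\beta_k\D(y,w_k).
\end{split}
\end{equation}

\emph{Step 2: a two-point recursion.} Let $g(x,y)=f(x,y)-s(y)$, which is convex in $x$. By line 7,
\[
S_k\hat x_k=(1-\eta)S_{k-1}\hat x_{k-1}+T_k\,\frac{\eta S_{k-1}\hat x_{k-1}+kx'_k}{T_k}.
\]
We apply convexity once to this identity, using \eqref{eq:weights}, and once to the argument of $f$ in $h_k$:
\begin{align}
H_k(x'_k,y)&\ge S_kg(\hat x_k,y)-(1-\eta)S_{k-1}g(\hat x_{k-1},y)+kr(x'_k)-\eta\beta_0\D(y,y_0),\label{eq:low}\\
H_k(x,y'_k)&\le\eta S_{k-1}g(\hat x_{k-1},y'_k)+k\cL(x,y'_k)-\eta\beta_0\D(y'_k,y_0).\label{eq:up}
\end{align}
Define
\begin{align*}
P_k(x)&=\sum_{j=1}^kj\big[r(x'_j)-\cL(x,y'_j)\big]+\alpha_k\D(x,v_k)-\alpha_0\D(x,x_0),\\
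Q_k(y)&=S_kg(\hat x_k,y)+\beta_k\D(y,w_k)-\beta_0\D(y,y_0).
\end{align*}
Substituting \eqref{eq:low} and \eqref{eq:up} into \eqref{eq:onestep} gives
\begin{align*}
P_k(x)-P_{k-1}(x)+Q_k(y)-(1-\eta)Q_{k-1}(y)
&\le\eta\big[S_{k-1}g(\hat x_{k-1},y'_k)-\beta_0\D(y'_k,y_0)\big]\\
&\le\eta\,Q_{k-1}(y'_k).
\end{align*}
Therefore $E_k(x,y)=P_k(x)+Q_k(y)$ satisfies
\[
E_k(x,y)\le(1-\eta)E_{k-1}(x,y)+\eta E_{k-1}(x,y'_k)\qquad\text{for all }(x,y)\in Z.
\]
Since $E_0\equiv0$, induction gives $E_N\le0$ on $Z$. By Jensen's inequality,
\[
\sum_{j=1}^Nj\,r(x'_j)\ge S_Nr(\hat x),\qquad\sum_{j=1}^Nj\,\cL(x,y'_j)\le S_N\cL(x,\hat y).
\]
Dividing $E_N\le0$ by $S_N$ now gives \eqref{eq:stage}.

\emph{Step 3: the cost.} We have $T_k\ge\eta S_k\ge\eta k^2/2$. Since $A\ge C$, we also have $\eta N\ge\frac12$, and hence $T_k\le N+\eta N^2/2\le\frac52\eta N^2$. By \eqref{eq:consts} and \eqref{eq:ab},
\[
\frac{\ell_{xx}}a\le\frac{4A}{\eta N^2},\qquad\frac{\ell_{yy}}b\le10\,\eta C .
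\]
By Lemma \ref{lem:ep}, the total cost is at most $4N+18\sqrt{A/\eta}+9\sqrt{10\,\eta N^2C}$. Write $\tilde K=K(\lambda_x,\lambda_y)$, so that $\tilde K^2=A+C+B^2+B\sqrt{AC}$. Then $N\le1+16B\le17\tilde K$ and $N\sqrt{AC}\le A+16B\sqrt{AC}\le16\tilde K^2$. The choice of $\eta$ gives
\[
A/\eta=\max\{2A,N\sqrt{AC}\}\le16\tilde K^2,\qquad\eta N^2C\le N\sqrt{AC}\le16\tilde K^2 .
\]
The total is at most $(68+72+114)\tilde K\le260\tilde K$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Convergence rate of restarted PCE]\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:psi} hold, let $z^0\in Z^\circ$, and let $K$ be given by \eqref{eq:K}.
\begin{enumerate}
\item[(a)] Suppose QFG holds up to a level $R\ge\Phi(z^0)$. Let $z^{t+1}$ be the output $\hat z$ of a stage started at $z^t$ with tolerances $(\mu_x,\mu_y)/2$. Then
\[
\Phi(z^t)\le2^{-t}\Phi(z^0)\qquad(t\ge0),
\]
and each stage uses at most $520K$ partial gradients.
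\item[(b)] Suppose QGG holds, and let $\chi=\min\{2L_\psi,\max\{\kappa_x,\kappa_y\}\}$, where $L_\psi=\infty$ is allowed. With tolerances $(\mu_x,\mu_y)/(2\chi)$, the same contraction holds at a cost of at most $520\chi K$ per stage.
\item[(c)] Suppose QGG holds uniformly, and let $0<\epsilon\le\frac12$. Regularized stages of PCE find a point $z$ with $\Phi(z)\le\epsilon\Phi(z^0)$ using $O(K\log(2K)\log(1/\epsilon))$ partial gradients. The hidden constant is absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:kappa} and \eqref{eq:K}, $K(\mu_x/\gamma,\mu_y/\gamma)\le\gamma K$ for $\gamma\ge1$. With Theorem \ref{thm:stage}, this gives the counts in (a) and (b).

(a) Suppose $\Phi(z^t)\le R$. Use QFG, and then \eqref{eq:stage} at the projection $\bar z^t$:
\[
\min\{\Phi(z^{t+1}),R\}\le f(x^{t+1},\bar y^t)-f(\bar x^t,y^{t+1})\le\tfrac12\Phi(z^t)<R .
\]
Hence $\Phi(z^{t+1})\le\frac12\Phi(z^t)$, and the claim follows by induction.

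(b) By Theorem \ref{thm:transfer}, QFG holds with moduli $(\mu_x,\mu_y)/\chi$. Apply (a) with these moduli, which replaces $\Phi$ by $\Phi/\chi$.

(c) Write $\D_\mu(z,z')=\mu_x\D(x,x')+\mu_y\D(y,y')$ and $\|z\|_\mu^2=\mu_x\|x\|^2+\mu_y\|y\|^2$. Let $\Lambda=\max\{\kappa_x,\kappa_y\}+\kappa_{xy}\le2K^2$. Assumption \ref{as:f} gives, for $z,z'\in Z$ and every vector $e$,
\begin{equation}\label{eq:Flip}
|\ip{F(z)-F(z'),e}|\le\Lambda\|z-z'\|_\mu\|e\|_\mu .
\end{equation}

Given a point $c=(c_x,c_y)\in Z$, take $r=\mu_x\D(\cdot,c_x)$ and $s=\mu_y\D(\cdot,c_y)$. Run $J=\lceil2\log_2(12\Lambda)\rceil$ stages with these regularizers and tolerances $(\mu_x,\mu_y)$. Start the first stage at $c$, and each later stage at the preceding output $z^+$. Let $z$ be the last such output. The cost is at most $260KJ$, so it suffices to prove $\Phi(z)\le\frac34\Phi(c)$ and repeat.

The function $\cL$ is continuous and strongly convex--strongly concave, so it has a saddle point $z^\sharp$. At $z^\sharp$ the left side of \eqref{eq:stage} is nonnegative. Each stage therefore halves $\D_\mu(z^\sharp,\cdot)$, and
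\begin{equation}\label{eq:halve}
\D_\mu(z^\sharp,z)\le2^{-J}\D_\mu(z^\sharp,c).
\end{equation}
The optimality condition at $z^\sharp$, tested at the projection $\bar c\in Z^*$, and the three-point identity give
\[
\ip{F(z^\sharp),z^\sharp-\bar c}\le\D_\mu(\bar c,c)-\D_\mu(\bar c,z^\sharp)-\D_\mu(z^\sharp,c).
\]
Let $G(u)=\ip{F(u)-F(\bar c),u-\bar c}\ge0$. Since $\ip{F(\bar c),z^\sharp-\bar c}\ge0$, each of $G(z^\sharp)$, $\D_\mu(\bar c,z^\sharp)$ and $\D_\mu(z^\sharp,c)$ is at most $\Phi(c)$. With \eqref{eq:halve}, this yields
\[
\|z^\sharp-\bar c\|_\mu\le\sqrt{2\Phi(c)},\qquad\|z-z^\sharp\|_\mu\le2^{-J/2}\sqrt{2\Phi(c)}.
\]
By \eqref{eq:Flip},
\begin{align*}
G(z)-G(z^\sharp)&=\ip{F(z)-F(z^\sharp),z-\bar c}+\ip{F(z^\sharp)-F(\bar c),z-z^\sharp}\\
&\le6\Lambda2^{-J/2}\Phi(c)\le\tfrac12\Phi(c).
\end{align*}
Uniform QGG now gives $2\Phi(z)\le G(z)\le\frac32\Phi(c)$.
\end{proof}

\begin{corollary}[Optimality]
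Let $L_{xx}\ge\mu_x$, $L_{yy}\ge\mu_y$, $\max\{\kappa_x,\kappa_y,\kappa_{xy}\}\ge4$ and $0<\epsilon\le\frac14$. Consider all instances with these constants that satisfy Assumptions \ref{as:f} and \ref{as:psi} and QFG. The worst-case number of gradient evaluations needed to reach $\Phi(z)\le\epsilon\Phi(z^0)$ is $\Theta(K\log(1/\epsilon))$. The lower bound also holds under QGG and under uniform QGG.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:main}(a). The lower bound comes from \cite[Theorem 2.4]{Pod}, which states the following for constants as above and $0<\delta\le\frac12$. Suppose a first-order method guarantees $\|z-z^*\|_\mu\le\delta\|z^0-z^*\|_\mu$, in all dimensions, for every unconstrained Euclidean problem that is $\mu_x$-strongly convex, $\mu_y$-strongly concave and satisfies Assumption \ref{as:f}. Then it needs $\Omega(K\log(1/\delta))$ oracle calls. This also bounds the expected cost of randomized methods with success probability $2/3$.

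With generators $\frac12\|\cdot\|_2^2$, these problems satisfy QFG and uniform QGG, and $\Phi(z)=\frac12\|z-z^*\|_\mu^2$. Take $\delta=\sqrt\epsilon$.
\end{proof}

Theorem \ref{thm:stage} also covers growth in only one variable, a case left for future work in \cite{MJY}.

\begin{corollary}[One-sided growth]
Suppose $f(x,y^*)-f^*\ge\mu_xd_X(x)$ on $X^\circ$ for some $y^*\in Y^*$. Let $z^0\in Z^\circ$ and positive bounds $\Delta\ge\mu_xd_X(x^0)$ and $W\ge\D(y^*,y^0)$ be given. For $0<\epsilon\le\Delta/2$, restarted PCE finds $x$ with $\mu_xd_X(x)\le\epsilon$ using
\[
O\Big(\sqrt{\kappa_x}\log\frac\Delta\epsilon+\sqrt{\frac{\Gamma W}\epsilon}\Big)
\quad\text{partial gradients, where}\quad
\Gamma=L_{yy}+\frac{L_{xy}^2}{\mu_x}+L_{xy}\sqrt{\frac{\kappa_xL_{yy}}{\mu_x}} .
\]
\end{corollary}
\begin{proof}
Let $\Delta_t=2^{-t}\Delta$. Start stage $t$ at $(x^t,y^0)$ with $\lambda_x=\mu_x/4$ and $\lambda_y=\Delta_t/(4W)$, and set $x^{t+1}=\hat x$. If $\mu_xd_X(x^t)\le\Delta_t$, then $f(\bar x^t,\hat y)\le f^*$ and \eqref{eq:stage} give
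\[
\mu_xd_X(x^{t+1})\le f(\hat x,y^*)-f(\bar x^t,\hat y)\le\Delta_t/4+\Delta_t/4=\Delta_{t+1}.
\]
Using $\sqrt C\le1+\sqrt{L_{yy}/\lambda_y}$ and $B\sqrt A\le A+B^2$, we get $K(\lambda_x,\lambda_y)^2=O(\kappa_x+\Gamma W/\Delta_t)$. Sum the costs over the stages with $\Delta_t>\epsilon$.
\end{proof}

\section{A class of problems satisfying two-sided QFG}
We give a class with $L_\psi=\infty$ on which the choice of geometry matters. Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be probability simplices, with $n,m\ge2$. Equip them with the $\ell_1$ norm and the negative entropy. For twice continuously differentiable $f$, the constants $L_{xx},L_{xy},L_{yy}$ can be taken to be the largest absolute entries of the Hessian blocks over $Z$. The spectral norms of these blocks can be larger by factors $n$, $\sqrt{nm}$ and $m$.

\begin{proposition}
Let $z^*$ be a saddle point with support $I\subseteq\{1,\dots,n+m\}$, and let $\tau=\min_{i\in I}z^*_i$. Suppose that for some $\sigma>0$ and all $z\in Z$,
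\begin{equation}\label{eq:simplex}
f(x,y^*)-f(x^*,y)\ge\sigma\Big(\sum_{i\in I}(z_i-z_i^*)^2+\sum_{i\notin I}z_i\Big).
\end{equation}
Then QFG holds up to level $R=\sigma\tau^2/4$ with $\mu_x=\mu_y=R/\log(nm)$. The pair $z^0$ of uniform distributions satisfies $\Phi(z^0)\le R$.
\end{proposition}
\begin{proof}
Let $V(z)$ be the left side of \eqref{eq:simplex}. It vanishes on $Z^*$, so $Z^*=\{z^*\}$. Let $z\in Z^\circ$. If $V(z)\ge R$, there is nothing to prove. Otherwise \eqref{eq:simplex} gives $z_i\ge\tau/2$ for $i\in I$. Since $a\log(a/b)-a+b\le(a-b)^2/b$ for $a,b>0$,
\[
\D(x^*,x)+\D(y^*,y)\le\sum_{i\in I}\frac{(z_i-z_i^*)^2}{z_i}+\sum_{i\notin I}z_i\le\frac{2V(z)}{\sigma\tau}.
\]
Thus $\Phi(z)\le\tau V(z)/(2\log(nm))\le V(z)$. Finally, $\D(x^*,x^0)+\D(y^*,y^0)\le\log(nm)$.
\end{proof}

Condition \eqref{eq:simplex} holds, for example, if $f(\cdot,y^*)$ and $-f(x^*,\cdot)$ are $2\sigma$-strongly convex in $\ell_2$ and the multipliers of the active nonnegativity constraints are at least $\sigma$. For fixed $\sigma$, $\tau$ and entrywise Hessian bounds, Theorem \ref{thm:main}(a) gives linear convergence from the uniform point, and the number of gradient evaluations depends on the dimension only through $\log(nm)$.

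\section{Conclusion and Future Directions}
In the worst case, two-sided QFG in an arbitrary Bregman geometry is no harder than strong convexity--concavity in Euclidean space: both have complexity $\Theta(K\log(1/\epsilon))$. This is a statement about the whole class, and a particular geometry may admit faster methods.

Under QGG our bound is optimal for bounded $L_\psi$. Under uniform QGG it is within a factor $\log(2K)$ of optimal for every generator. We do not know whether the factor $\chi$ in Theorem \ref{thm:main}(b) can be removed in the remaining case. PCE uses nested loops and needs the smoothness and growth constants, so single-loop and adaptive versions are also open.

\end{document}
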